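# A Short Convergence Proof for ADMM on Multi-convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhao proved that the Alternating Direction Method of Multipliers (ADMM), applied to a multi-convex problem with a nonsmooth coupled objective, has only feasible Nash points as limit points, provided its iterates are bounded and a rank or strong convexity condition holds. They also obtained residual and objective convergence and an $o(1/k)$ rate. We derive all of these results, for the same penalty range $\rho>2H$, from one short lemma. The lemma compares each block update with the midpoint of its old and new values, and the Nash property then follows from one passage to the limit. The proof is self-contained. It needs no subgradients, no quadratic upper bound for smooth functions, and no separate convergence arguments for the two hypotheses.

## 1 Introduction

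ADMM solves a linearly constrained problem by minimizing an augmented Lagrangian in one block of variables at a time and then updating a multiplier [1]. Its classical setting is

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t. } Ax+Bz=c,$$

with $f$ and $g$ convex. Many models in machine learning, such as matrix factorization, are only *multi-convex*: the objective is convex in each block separately.

Wang and Zhao [10] analyzed ADMM for multi-convex objectives in which even the term coupling the blocks may be nonsmooth. Their main result, Theorem 2 of [10], identifies every limit point as a feasible Nash point. Their analysis passes through seven lemmas, and then shows separately under each of two hypotheses that successive iterates approach one another.

This paper works instead with the *gain* of a block update, meaning the amount by which it lowers the augmented Lagrangian. The dual update gives back at most a fixed fraction of the last gain, so the total gain is finite. In the limit, a sweep through the blocks gains nothing. Since each subproblem has at most one solution, such a sweep does not move. The contributions are as follows:

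- We prove Theorems 1–3 of [10] from one lemma. The whole argument is in Appendices A and B and quotes no result from the optimization literature.
- The same proof needs only strict convexity in place of strong convexity. It also yields a Nash point of the problem obtained by eliminating the constraint, which is a stronger conclusion.
- Two examples show that "full rank" and "continuous" in [10] must be read as they are used in the proofs there. Under the looser readings the main theorem is false.

Section 2 discusses earlier work. Section 3 states the results and compares the proof with existing ones. Section 4 treats applications, Section 5 gives the examples, and Section 6 concludes.

## 2 Related Work

**Multi-convex optimization problems:** Xu and Yin [12] studied convergence of Block Coordinate Descent (BCD) to Nash points of multi-convex problems. The observation that a limiting sweep with constant value and unique block minimizers cannot move is classical for BCD; see Zangwill [13] and Tseng [9]. Our proof of Theorem 2 transfers that argument to ADMM. Powell [7] showed that BCD can cycle in the absence of such a condition, and Example 1 adapts his construction.

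**Convergence analysis of ADMM:** Hong, Luo and Razaviyayn [5] used the augmented Lagrangian as a decreasing potential for nonconvex ADMM, and bounded the dual step by a primal step through the gradient of the smooth term. Both ideas appear in [10], and we keep them. Mei et al. [6] recently gave a compact two-block version of this analysis. Themelis and Patrinos [8] simplified the two-block theory by means of the Douglas–Rachford envelope.

The multi-block stationarity theorems of [5], of Wang, Yin and Zeng [11], and of Gao, Goldfarb and Curtis [4, Theorem 4.3] assume a smooth coupling term. So does the Nash-type result of Chao et al. [2, Theorem 3.1]. These theorems therefore do not contain that of [10], and we know of no earlier proof of it other than the original.

Two further devices below are standard. Comparing a minimizer with a midpoint through the parallelogram law is familiar from the projection theorem in Hilbert space. The passage from summability to an $o(1/k)$ rate was used for ADMM by Deng et al. [3].

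## 3 ADMM on the Multi-convex Problems

### 3.1 Preliminaries

All spaces are Euclidean. Continuity of a function with values in $\mathbb R\cup\{\infty\}$ refers to the usual topology of $(-\infty,\infty]$. Such a function is bounded below on bounded sets.

**Definition 1 (Multi-convexity).** A function of several blocks is *multi-convex* if it is convex in each block for all fixed values of the others.

**Definition 2 (Strong Convexity).** A function $G$ is *strongly convex* if $G-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. It is then strictly convex on the set where it is finite.

**Definition 3 (Nash Point).** A feasible point of a minimization problem is a *Nash point* if no feasible point that differs from it in a single block has a smaller objective value.

### 3.2 The ADMM Algorithm

Write $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{p_i}$, and $Ax=\sum_{i=1}^nA_ix_i$ with $A_i\in\mathbb R^{q\times p_i}$.

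**Problem 1.**
$$\min_{x,z}\ F(x,z)=f(x)+h(z)\quad\text{s.t. } Ax-z=0.$$

Here $f$ takes values in $\mathbb R\cup\{\infty\}$ and is proper, continuous and multi-convex. The function $h:\mathbb R^q\to\mathbb R$ is convex and differentiable.

**Assumption 1 (Lipschitz Differentiability).** The gradient $\nabla h$ is Lipschitz with constant $H\ge0$.

We treat $z$ as one more block by setting $x_{n+1}=z$ and $A_{n+1}=-I$. For $w=(x,z,y)$, the residual and the augmented Lagrangian with penalty $\rho>0$ are

$$r(w)=\sum_{i=1}^{n+1}A_ix_i,\qquad L(w)=F(x,z)+y^Tr(w)+\frac\rho2\|r(w)\|^2. \tag{1}$$

Call $w$ **$i$-optimal** if $L(w)$ is finite and cannot be lowered by changing $x_i$ alone.

> **Algorithm 1** [10]. Start from any $w^0=(x^0,z^0,y^0)$. For $k=0,1,2,\dots$:
>
> 1. For $i=1,\dots,n+1$, choose $x_i^{k+1}$ so that the point
> $$w^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_{n+1}^k,y^k)$$
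> is $i$-optimal.
> 2. Set $r^{k+1}=Ax^{k+1}-z^{k+1}$ and $y^{k+1}=y^k+\rho r^{k+1}$.

As in [10], the subproblems are assumed solvable, and the theorems concern the infinite sequence $w^k=(x^k,z^k,y^k)$. Put $w^{k,0}=w^k$. For $k\ge1$ all the values $L(w^{k,i})$ are finite, and the **gain** of the $i$-th update is

$$g_i^k=L(w^{k,i-1})-L(w^{k,i}). \tag{2}$$

### 3.3 Convergence Analysis

Assumption 1 is in force throughout. Boundedness of the iterates is a hypothesis of all three theorems in [10], as it is here.

**Lemma 1 (Finite Total Gain).** *Let $\rho>2H$, so that $\theta=4H^2/\rho^2<1$, and let $(x^k,z^k)$ be bounded. For $k\ge1$ and $1\le i\le n+1$,*

$$g_i^k\ge\frac\rho4\|A_i(x_i^{k+1}-x_i^k)\|^2, \tag{3}$$

$$y^k=\nabla h(z^k),\qquad \rho\|r^{k+1}\|^2\le\theta\,g_{n+1}^k. \tag{4}$$

*Moreover, $(w^k)$ is bounded, $L(w^k)$ has a finite limit $\ell$, and $\sum_{k\ge1}\sum_{i=1}^{n+1}g_i^k<\infty$.*

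The proof is in Appendix A. The next three theorems are numbered as in [10] and proved in Appendix B.

**Theorem 1 (Residual and Objective Convergence).** *If $\rho>2H$ and $(x^k,z^k)$ is bounded, then $r^k\to0$ and $F(x^k,z^k)$ converges.*

**Theorem 2 (Convergence to a Nash Point).** *Let $\rho>2H$ and let $(x^k,z^k)$ be bounded. Suppose that for each $i\le n$ at least one of the following holds:*

*(a) $A_i$ has full column rank;*

*(b) $F$ is strongly convex, or just strictly convex, in $x_i$.*

*Then $(x^k,z^k)$ has a limit point, and every limit point $(x^*,z^*)$ is a feasible Nash point of Problem 1. In addition, $(x^*,z^*,\nabla h(z^*))$ is $i$-optimal for $i=1,\dots,n+1$.*

**Theorem 3 (Convergence Rate).** *If $\rho>2H$ and $(x^k,z^k)$ is bounded, then*

$$u_k=\min_{0\le l\le k}\Big(\|z^{l+1}-z^l\|^2+\sum_{i=1}^n\|A_i(x_i^{l+1}-x_i^l)\|^2\Big)=o(1/k).$$

The proof in [10] shares its outline with the shortest related proofs we know, [5, Section 2] and [6, Section 3.2]. We retain their estimate of the dual step. The other three stages are shortened or removed.

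**1. Primal descent.** Those proofs derive descent from first-order conditions, using subgradients or directional derivatives, with separate estimates for the smooth and nonsmooth blocks. Here one comparison of function values covers all $n+1$ blocks. It gives the constant $\rho/4$ rather than $\rho/2$, and this is exactly enough when $\rho>2H$.

**2. Lower bound.** Those proofs bound $L$ below through the quadratic upper bound for smooth functions. That step is useful when boundedness of the iterates has to be derived, as in [6]. Under the hypotheses of [10], continuity suffices. We also do not need the standing assumptions of [10] that Problem 1 is bounded below and has a Nash point.

**3. Vanishing steps.** Those proofs show that the successive differences of all variables tend to zero before taking limits. In [10] this takes a case distinction and, in case (b), a second descent inequality with a uniform modulus. Here the stage is absent. Hypotheses (a) and (b) enter in one sentence, to make block minimizers unique.

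## 4 Applications

Under hypothesis (a), the constraint determines each block from the others. Every feasible point is then a Nash point of Problem 1, so the informative part of Theorem 2 is its last sentence. That sentence has the following consequence, proved in Appendix C.

**Corollary 1 (Nash Point of the Reduced Problem).** *In the setting of Theorem 2, $x^*$ is a Nash point of the unconstrained problem $\min_x f(x)+h(Ax)$.*

The two applications in [10] are weakly-constrained multi-task learning and learning with signed-network constraints. Both have the constraint $z=(x_1;\dots;x_n)$, so (a) holds. Their sign penalties $\min(ab,0)^2$ and $\max(ab,0)^2$ are continuous, and convex in $a$ and $b$ separately.

Suppose that the penalty weights are fixed, the loss is continuous and multi-convex, and the regularizer is convex and satisfies Assumption 1. Then Corollary 1 applies to every bounded run with $\rho>2H$. At a limit point, no change to the weights of a single task or node lowers the penalized objective.

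## 5 Examples

Hypothesis (a) is worded as "full rank" in [10], and the proof there uses that $A_i$ is injective. Full row rank would not suffice.

**Example 1 (after Powell [7]).** Let $n=3$, $x_i=(s_i,t_i)\in\mathbb R^2$, $A_i=(1\ \ 0)$, $h=0$, and

$$f=-t_1t_2-t_2t_3-t_3t_1+\sum_{i=1}^3\big[(|t_i|-1)_+^2+(|t_i|-2)_+^3\big].$$

This function is continuous and multi-convex, and it attains its minimum. If $s_1,s_2,s_3,z,y$ start at zero, they stay there. When the other two $t$-coordinates have sum $\sigma$ with $0<|\sigma|\le2$, the unique update of $t_i$ is $\operatorname{sign}(\sigma)+\sigma/2$.

Put $\tau_j=(-1)^{j+1}(1+2^{-j})$. The sum $\sigma=\tau_{j+1}+\tau_{j+2}=(-1)^j2^{-j-2}$ produces the update $\tau_{j+3}$. Hence $t^k=(\tau_{3k+1},\tau_{3k+2},\tau_{3k+3})$ is a bounded run. It has the limit point $t=(1,-1,1)$, where $f=1$. Changing $t_2$ to $1$ preserves feasibility and gives $f=-3$, so this limit point is not a Nash point.

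The proof in [10] also uses continuity of $L$. Continuity of $f$ only on the set where it is finite would not suffice.

**Example 2.** Take scalar blocks $a,b,c$, all $A_i=0$, and $h=0$. Let $f=a^2-ab+b^2+(c+1)^2$ if $ac\ge0$, and $f=\infty$ otherwise. Then (b) holds. From $(1,1,0)$, with $z=y=0$, the updates are $a\leftarrow b/2$, $b\leftarrow a/2$, $c\leftarrow0$. The iterates tend to $(0,0,0)$, but $f(0,0,-1)<f(0,0,0)$.

Constraints on individual blocks cause no such difficulty. Suppose $f$ is finite and continuous on a product of closed convex sets $X_1\times\dots\times X_n$, and infinite elsewhere. The proofs below then apply unchanged, because replacing $x_i$ by a point of $X_i$ never leaves the product.

## 6 Conclusions

The convergence theorems of Wang and Zhao follow from the finiteness of the total gain of the primal updates. A midpoint comparison and the usual dual estimate prove this fact. The classical limit argument for BCD then applies directly to ADMM, without any smoothness of the coupled objective.

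## Appendix

### A Proof of Lemma 1

Let $m$ be the midpoint of $w^{k,i-1}$ and $w^{k,i}$. These two points differ only in block $i$, and $F+y^Tr$ is convex in that block. By $i$-optimality, this convexity, and the parallelogram law applied to $\|r\|^2$,

$$L(w^{k,i})\le L(m)\le\tfrac12L(w^{k,i-1})+\tfrac12L(w^{k,i})-\tfrac\rho8\|A_i(x_i^{k+1}-x_i^k)\|^2.$$

Rearranging gives (3).

For $k\ge1$, the point $z^k$ minimizes a differentiable subproblem, so $\nabla h(z^k)=y^{k-1}+\rho r^k=y^k$. The dual update raises $L$ by

$$(y^{k+1}-y^k)^Tr^{k+1}=\rho\|r^{k+1}\|^2=\frac1\rho\|y^{k+1}-y^k\|^2\le\frac{H^2}\rho\|z^{k+1}-z^k\|^2\le\theta\,g_{n+1}^k,$$

where the last step is (3) with $i=n+1$. This proves (4). Since the gains are nonnegative, it also gives

$$L(w^k)-L(w^{k+1})\ge(1-\theta)\sum_{i=1}^{n+1}g_i^k\ge0. \tag{5}$$

The sequence $(w^k)$ is bounded because $y^k=\nabla h(z^k)$, so the continuous function $L$ is bounded below on it. Hence $L(w^k)$ decreases to a finite limit, and summing (5) over $k$ shows that the total gain is finite. ∎

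### B Proofs of Theorems 1–3

**Proof of Theorem 1.** The gains tend to zero, so $r^k\to0$ by (4). Since $(y^k)$ is bounded, (1) gives $F(x^k,z^k)-L(w^k)\to0$. Thus $F(x^k,z^k)\to\ell$. ∎

**Proof of Theorem 2.** Limit points exist by boundedness. Let $(x^*,z^*)$ be one. It is feasible because $r^k\to0$.

Choose a subsequence along which $(x^k,z^k)\to(x^*,z^*)$ and the bounded sequence $w^{k+1}$ also converges. Along it, each $w^{k,i}$ has a limit $v^i$, and $v^0=(x^*,z^*,\nabla h(z^*))$. The gains tend to zero and $L$ is continuous, so

$$L(v^0)=L(v^1)=\dots=L(v^{n+1})=\ell.$$

Let $1\le i\le n+1$. Replacing block $i$ of $w^{k,i}$ by a fixed vector does not lower $L$, and by continuity the same is true of $v^i$. So $v^i$ is $i$-optimal. The point $v^{i-1}$ differs from $v^i$ only in block $i$ and has the same value, so it is $i$-optimal too.

For $i\le n$, either (a) or (b) makes $L$ strictly convex in $x_i$, and therefore $v^{i-1}=v^i$. Thus $v^0=v^1=\dots=v^n$, and this point is $i$-optimal for every $i\le n+1$. Since $L=F$ at feasible points, $(x^*,z^*)$ is a Nash point. ∎

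**Proof of Theorem 3.** Put $d_l=\sum_{i=1}^{n+1}\|A_i(x_i^{l+1}-x_i^l)\|^2$, so that $u_k=\min_{0\le l\le k}d_l$. By (3) and the finiteness of the total gain, $\sum_l d_l<\infty$. Hence

$$\frac k2\,u_k\le\sum_{k/2\le l\le k}d_l\longrightarrow0.\qquad∎$$

### C Proof of Corollary 1

Let $x$ differ from $x^*$ only in block $i$, with $f(x)<\infty$. Put $a=A(x-x^*)$ and $y^*=\nabla h(z^*)$. For $0<t\le1$, the $i$-optimality of $(x^*,z^*,y^*)$, the equality $Ax^*=z^*$ and convexity in block $i$ give

$$0\le L\big(x^*+t(x-x^*),z^*,y^*\big)-L(x^*,z^*,y^*)\le t\big(f(x)-f(x^*)+(y^*)^Ta\big)+\frac{\rho t^2}2\|a\|^2.$$

Dividing by $t$ and letting $t\to0$ yields $f(x^*)\le f(x)+(y^*)^Ta$. Convexity of $h$ gives $(y^*)^Ta\le h(Ax)-h(Ax^*)$. Therefore $f(x^*)+h(Ax^*)\le f(x)+h(Ax)$. ∎
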